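\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\abstractname}{Summary}

\title{Size bounds for non-uniformly spaced sets on which\\ rounding to nearest preserves moments exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a random variable $X$, let $N_X(K)$ be the least size of a set $\F\subset\R$ for which rounding $X$ to the nearest point of $\F$ leaves the first $K$ moments unchanged. We show that $N_X(K)$ is finite for every $K$ if $X$ has a positive $C^2$ density $f$ on $\R$ such that $(\log f)''$ grows at most polynomially and $\log f$ decreases at a rate bounded away from zero in both tails. For every $\operatorname{Beta}(\alpha,\beta)$ distribution we prove that $N_X(K)$ is of exact order $K^{(3+\max\{\alpha,\beta\})/2}$. For the normal distribution we prove that $\log N_X(K)=K/2+O(K^{3/4})$. The sets depend on the distribution of $X$ and are obtained by a topological argument. The lower bounds hold for arbitrary sets.
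\end{abstract}

\section{Introduction}

When the distribution of a quantity is known in advance, the values used to record it can be chosen to suit it. The levels of a converter, the class marks of a table and the states of a discretized model are all examples. Each observation $X$ is then usually replaced by the nearest available value $\rd(X)$, and this changes the moments.

On a uniformly spaced set the change is described by Sheppard's corrections \cite{sheppard}. Chen \cite{chen} treated non-uniformly spaced sets. He showed, under conditions on the density, that each moment changes by $O(\epsilon^2)$ when the rounding errors are $O(\epsilon)$, and he computed the asymptotic size of the rounding error for sets with a limiting point density. These results take the set as given. We ask whether the freedom of non-uniform spacing can remove the change altogether.

Say that a finite set $\F$ \emph{preserves $K$ moments} of $X$ if rounding to the nearest point of $\F$ gives
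\[
\EE[\rd(X)^k]=\EE[X^k],\qquad k=1,\dots,K.
\]
Let $N_X(K)$ be the least size of such a set. The points of $\F$ determine both the values of $\rd(X)$ and their probabilities, so it is not clear that such a set exists.

In this paper we give a criterion for existence, and deduce that $N_X(K)<\infty$ for a class of densities on $\R$ with exponentially decaying tails (Theorem~\ref{thm:general}). We then determine the growth of $N_X(K)$ for two families (Theorems~\ref{thm:beta} and~\ref{thm:normal}):
\begin{align*}
N_X(K)&\asymp K^{(3+\max\{\alpha,\beta\})/2} &&\text{if } X\sim\operatorname{Beta}(\alpha,\beta),\quad \alpha,\beta>0,\\
\log N_X(K)&=K/2+O(K^{3/4}) &&\text{if } X \text{ is normal}.
\end{align*}
In both cases far more points are needed than the $K$ suggested by counting equations. The lower bounds assume nothing about the spacing of the points, and allow points outside the support of $X$.

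\subsection{Related work}

Most work on the moments of rounded variables concerns uniform spacing; see \cite{janson,schneeweiss} and the recent sharp bounds of Plaue and Gutzeit \cite{plaue}. In quantization theory the set is chosen to minimize the mean squared error \cite{lloyd,graf}. Such a set preserves the mean, but lowers the variance by exactly the mean squared error. Quadrature with the resulting cell probabilities as weights was developed by Pag\`es \cite{pages}.

Exact moment matching is classical if the probabilities are free. Gaussian quadrature matches $K$ moments with $\lfloor K/2\rfloor+1$ points. The moment-preserving quantizers of Delp and Mitchell \cite{delp} realize this by moving the thresholds away from the midpoints, and Tanaka and Toda \cite{tanaka} adjust the probabilities on a fixed set. Neither method rounds to nearest. We have not found the quantity $N_X(K)$ in the literature.

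The closest analogue is quadrature with equal weights. Bernstein showed that the uniform distribution needs of order $K^2$ nodes for degree $K$. After work of Kuijlaars \cite{kuijlaars} and Kane \cite{kane}, Gilboa and Peled \cite{gilboa} found the order for all doubling weights; for Beta distributions it is $K^{\max\{1,2\alpha,2\beta\}}$. Our existence proof uses a topological principle from Bondarenko, Radchenko and Viazovska \cite{brv} and Kane: one assigns to each polynomial a configuration on which its quadrature error is positive. In those works a node carries its weight with it. Here the weights change when the nodes move, and we control the sign of the error through the local spacing.

\section{Setup}

\subsection{Rounding functions and moment errors}

Throughout, $X$ has finite moments of all orders. Its density $f$ is positive and $C^2$ on an open interval $J$, and zero elsewhere. Its distribution function is $F_X$. We write $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ with constants depending only on the distribution of $X$, unless stated otherwise.

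Let $\F=\{z_1<\dots<z_n\}$, and let $\rd$ round to the nearest point of $\F$. The intervals $[z_j,z_{j+1}]$ are called \emph{cells}. Define
\[
D(x):=\PP[X\le x]-\PP[\rd(X)\le x].
\]
Inside a cell with midpoint $m$ we have $D(x)=F_X(x)-F_X(m)$. Also $D=F_X$ to the left of $z_1$, $D=F_X-1$ to the right of $z_n$, and $F_X-1\le D\le F_X$ everywhere.

For a polynomial $p$ with antiderivative $g$, integration by parts gives
\[
\EE[g(\rd(X))]-\EE[g(X)]=B(p):=\int_\R pD\dd x .
\]
Thus $\F$ preserves $K$ moments if and only if $B$ vanishes on $\mathcal P_K$, the space of real polynomials of degree less than $K$. We write $B_Q(p)$ for the integral over a cell $Q$. Given $y_-<y_+$ in $\F$, we write $B_-(p)$ and $B_+(p)$ for the integrals over $(-\infty,y_-)$ and $(y_+,\infty)$. We always use the notation
\[
w:=\sqrt f,\qquad \varphi:=pw .
\]

\subsection{Stochastic rounding}

The same question for stochastic rounding has a short answer. That scheme satisfies $\EE[\rd(X)\mid X]=X$, so
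\[
\EE[\rd(X)^2]-\EE[X^2]=\EE[(\rd(X)-X)^2]>0
\]
for every discrete set on which it is defined. It therefore never preserves two moments of a variable with a density. From now on $\rd$ always rounds to nearest.

\subsection{Basic bounds}

A \emph{scale} is a function $L:J\to(0,\infty)$ such that, for some constant $A$,
\[
|L(x)-L(y)|\le|x-y|,\qquad L\,|(\log f)'|+L^2\,|(\log f)''|\le A .
\]
A cell $Q\subset J$ is \emph{short} if $|Q|\le L(\xi)/2$ for some $\xi\in Q$. On a short cell with midpoint $m$ we have $L\asymp L(m)$ and $w=w(m)(1+O(|Q|/L(m)))$. Here and in the next lemma the constants depend only on $A$.

\begin{lemma}\label{lem:cell}
If $Q=[z,z']$ is a short cell with midpoint $m$, then for every polynomial $p$,
\begin{align}
B_Q(p)&=w(m)\left[\int_Q\frac{(x-z)(z'-x)}2\,\varphi'\dd x+O\!\left(\frac{|Q|^3}{L(m)^2}\int_Q|\varphi|\right)\right]\label{eq:cell1}\\
&=\frac{w(m)|Q|^2}{12}\left[\int_Q\varphi'+O\!\left(|Q|\int_Q|\varphi''|+\frac{|Q|}{L(m)^2}\int_Q|\varphi|\right)\right].\label{eq:cell2}
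\end{align}
\end{lemma}

\begin{proof}
Put $U=D/(w(m)w)$ on $Q$. Since $D'=w^2$, we have
\[
U(m)=0,\qquad U'(m)=1,\qquad U''=w\,(1/w)''\,U .
\]
Moreover $|w(1/w)''|\lesssim L(m)^{-2}$ and $|U|\lesssim|Q|$. Hence $U=x-m+O(|Q|^3L(m)^{-2})$. Now $pD=w(m)\varphi U$, and integrating $(x-m)\varphi$ by parts gives \eqref{eq:cell1}. The weight $(x-z)(z'-x)/2$ has mean $|Q|^2/12$ on $Q$, and the oscillation of $\varphi'$ on $Q$ is at most $\int_Q|\varphi''|$. This gives \eqref{eq:cell2}.
\end{proof}

The main terms in \eqref{eq:cell2} telescope when $w(m)|Q|^2$ is constant, that is, when the spacing is proportional to $f^{-1/4}$. This leading-order cancellation is only a starting point, since the remainders and the two ends still have to be removed for all $p\in\mathcal P_K$ at once.

For the lower bounds we need the classical separation property of positive quadrature rules.

\begin{lemma}\label{lem:gap}
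Suppose $\F$ preserves $K\ge4$ moments. Let $\pi$ be the orthogonal polynomial of degree $\lfloor K/2\rfloor$ for the distribution of $X$, and let $\xi<\xi'$ be consecutive zeros of $\pi$. Then $[\xi,\xi']$ contains an atom of $\rd(X)$.
\end{lemma}

\begin{proof}
The polynomial $\pi^2/((x-\xi)(x-\xi'))$ has mean zero under $X$, and hence under $\rd(X)$. It is non-negative outside $[\xi,\xi']$. If that interval contained no atom, all atoms would be among the other zeros of $\pi$. Then $(\pi/(x-\xi))^2$ would have mean zero under $\rd(X)$ and positive mean under $X$, a contradiction.
\end{proof}

We will also use that, by H\"older's inequality, any family of at most $n$ cells covering a fixed interval satisfies
\begin{equation}\label{eq:holder}
\sum|Q|^3\gtrsim n^{-2}.
\end{equation}

\section{Exact cancellation of moment errors}

Fix a scale $L$, an interval $I=[y_-,y_+]\subset J$ and a number $c>0$. Define
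\[
h:=c\,f^{-1/4},\qquad \|p\|:=|\varphi(y_-)|+|\varphi(y_+)|+\int_I|\varphi'| .
\]
Then $h^2w=c^2$, $\|\cdot\|$ is a norm on $\mathcal P_K$, and $\sup_I|\varphi|\le\|p\|$.

\begin{lemma}\label{lem:criterion}
There is $\eta\in(0,1/4)$, depending only on $A$, with the following property. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\int_I1/h\ge1$, $\;h\le\eta L$ on $I$, and $\int_I h/L^2\le\eta$.
\item $\int_I h|\varphi''|\le\eta\|p\|$ for all $p\in\mathcal P_K$.
\item There are continuous functions $\zeta_-\le y_-$ and $\zeta_+\ge y_+$ on $[\frac1{12},3]$ such that, whenever the points of $\F$ outside $(y_-,y_+)$ are exactly $\zeta_-(\theta_-),y_-,y_+,\zeta_+(\theta_+)$,
\[
\big|12c^{-2}B_\pm(p)\pm\theta_\pm\varphi(y_\pm)\big|\le\eta\|p\|\qquad\text{for all }p\in\mathcal P_K.
\]
\end{enumerate}
Then $N_X(K)\le\int_I1/h+4$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\frac12\max\{-1,\min\{1,t\}\}$. Then
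\begin{equation}\label{eq:chi}
t\chi(t)\ge\tfrac12(|t|-1),\qquad |\chi(s)-\chi(t)|\,|t|\le2|s-t| .
\end{equation}
The second bound is clear for $|t|\le2$. For $|t|>2$, either $\chi(s)=\chi(t)$ or $|s-t|>|t|/2$.

We assign a set $\F_p$ to each $p\in\mathcal P_K$. Put
\[
u=\chi\big(|I|\varphi'/\eta\big),\qquad n_0=\left\lceil\int_I\frac1h\right\rceil,\qquad
\mu=\frac1{n_0}\int_I\frac{\dd x}{h\sqrt{1+u}} .
\]
By (i), $\mu^2\in[\frac16,2]$. Divide $I$ into $n_0$ cells, on each of which $1/(h\sqrt{1+u})$ has integral $\mu$. Let $\F_p$ consist of their endpoints and the points $\zeta_\pm(\theta_\pm)$, where
\[
\theta_\pm=\mu^2\big(1\mp\chi(\varphi(y_\pm)/\eta)\big)\in[\tfrac1{12},3].
\]
These $n_0+3$ points, which need not be distinct, depend continuously on $p$. So does the linear functional $B$ of $\F_p$, which we denote by $B^p$.

Suppose $\|p\|=1$. By the mean value theorem, each cell $Q\subset I$ has length $\mu h(\xi)\sqrt{1+u(\xi)}$ for some $\xi\in Q$. Thus $Q$ is short, $|Q|\asymp h$ on $Q$, and
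\[
w(m)|Q|^2=\mu^2c^2(1+u(\xi))(1+O(\eta)).
\]
By \eqref{eq:chi}, for $x\in Q$,
\[
|u(\xi)-u(x)|\,|\varphi'(x)|\le2|\varphi'(\xi)-\varphi'(x)|\le2\int_Q|\varphi''| .
\]
Therefore \eqref{eq:cell2} gives
\[
12c^{-2}B^p_Q(p)=\mu^2\int_Q(1+u)\varphi'+O\!\left(\int_Q\Big(\eta|\varphi'|+h|\varphi''|+\frac h{L^2}|\varphi|\Big)\right).
\]
By (i) and (ii), the errors sum to $O(\eta)$. Add the two ends using (iii). The term $\mu^2(\varphi(y_+)-\varphi(y_-))$ cancels, and \eqref{eq:chi} yields
\[
12c^{-2}B^p(p)=\mu^2\left[\int_Iu\varphi'+\sum_\pm\varphi(y_\pm)\chi\big(\varphi(y_\pm)/\eta\big)\right]+O(\eta)
\ge\frac{1-3\eta}{12}-O(\eta).
\]
This is positive if $\eta$ is small enough.

Identify $\mathcal P_K$ with its dual by means of any inner product. The continuous vector field $p\mapsto B^p$ has positive inner product with $p$ on the sphere $\|p\|=1$. On that sphere it is thus homotopic to the identity through non-vanishing fields. By Brouwer's degree theory it vanishes at some $p$ in the unit ball. The corresponding set $\F_p$ preserves $K$ moments.
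\end{proof}

\begin{theorem}\label{thm:general}
Suppose $f$ is positive and $C^2$ on $\R$, that $(\log f)''$ has at most polynomial growth, and that for some $\lambda>0$ we have $\operatorname{sgn}(x)(\log f)'(x)\le-\lambda$ for all large $|x|$. Then $N_X(K)<\infty$ for every $K$.
\end{theorem}

\begin{proof}
For large $k$, the function $L=(1+|x|)^{-k}/k$ is a scale. Fix $K$, and let constants depend on $K$. For small $\epsilon>0$ the set $I=\{w\ge\epsilon\}$ is an interval containing $[-1,1]$, and $|y_\pm|\lesssim\log(1/\epsilon)$. Take $c=\epsilon^{3/4}$, so that $h\le\epsilon^{1/4}$ on $I$, and take $\zeta_\pm=y_\pm$.

Write $\Pi$ for any quantity bounded by a fixed power of $\log(1/\epsilon)$. Since $\|p\|\ge\sup_{[-1,1]}|\varphi|$, the coefficients of $p$ are $O(\|p\|)$. Hence $1/L\le\Pi$ and $|\varphi''|\le\Pi\|p\|$ on $I$, and $|\varphi(y_\pm)|\le\epsilon\Pi\|p\|$. Outside $I$ we have $|D(x)|\lesssim f(x)\le\epsilon^2e^{-\lambda\operatorname{dist}(x,I)}$, so $c^{-2}|B_\pm(p)|\le\epsilon^{1/2}\Pi\|p\|$. All the conditions of Lemma~\ref{lem:criterion} hold for small $\epsilon$.
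\end{proof}

The theorem covers, for instance, the logistic distribution and all finite mixtures of normal distributions.

\section{Sharp bounds for Beta distributions}

In this section $f$ is proportional to $x^a(1-x)^b$ on $J=(0,1)$, where $a=\alpha-1$ and $b=\beta-1$ exceed $-1$. We take $K\ge2$, use the scale $L=\min\{x,1-x\}$, and put
\[
\kappa=K^{-2},\qquad \Delta(x)=\sqrt{\kappa x(1-x)}+\kappa .
\]
We write $T_k$ for the Chebyshev polynomial of degree $k$.

\subsection{Upper bound}

We use the weighted Bernstein and Remez inequalities \cite[Section 8.4]{dt} in the following combined form. Let $v=x^{a'}(1-x)^{b'}$, where either $q=1$ and $a',b'>-1$, or $q=\infty$ and $a',b'\ge0$. Then for polynomials $P$ of degree at most $3K$,
\begin{equation}\label{eq:dt}
\|vP\|_{L^q[0,1]}+\|v\Delta P'\|_{L^q[0,1]}\le C(a',b')\,\|vP\|_{L^q[\kappa,1-\kappa]} .
\end{equation}

\begin{lemma}\label{lem:poly}
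For $p\in\mathcal P_K$, put $\|p\|_0=\sup_{[\kappa,1-\kappa]}|\varphi|+\int_\kappa^{1-\kappa}|\varphi'|$. Then
\begin{enumerate}[label=(\roman*)]
\item $|p^{(j)}(x)|\lesssim\kappa^{-j}\|p\|_0/w(\kappa)$ for $0\le x\le\kappa$ and $j=0,1,2$;
\item $\int_\kappa^{1-\kappa}\Delta|\varphi''|\lesssim\|p\|_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the polynomials
\[
R(x)=\frac{1-T_K(1-2x)/T_K(1+2\kappa)}{x+\kappa},\qquad \rho(x)=R(x)R(1-x).
\]
Since $T_K(1+2\kappa)\ge3$, the numerator of $R$ lies in $[\frac23,\frac43]$ on $[0,1]$. Its $j$-th derivative is $O(\Delta^{-j})$ for $j=1,2$. Hence on $[0,1]$,
\begin{equation}\label{eq:rho}
\rho\asymp\frac1{x(1-x)+\kappa},\qquad |\rho^{(j)}|\lesssim\rho\,\Delta^{-j}\quad(j=1,2).
\end{equation}

For (i), take $P=p\rho$ and $v=x(1-x)w$. Then $|vP|\asymp|\varphi|$ on $[\kappa,1-\kappa]$. Applying \eqref{eq:dt} repeatedly with $q=\infty$, and using $\Delta\ge\kappa$, gives $|vP^{(i)}|\lesssim(C/\kappa)^i\|p\|_0$ uniformly in $i\ge0$. Taylor expansion about $\kappa$ then gives $|P^{(j)}|\lesssim\kappa^{-j}\|p\|_0/v(\kappa)$ on $[0,\kappa]$ for $j\le2$. Dividing by $\rho$ and using \eqref{eq:rho} proves (i).

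For (ii), note that $x(1-x)\varphi'/w$ is a polynomial of degree at most $K$. Let $P$ be its product with $\rho$. Then $\varphi'=P\omega$, where $\omega=w/(x(1-x)\rho)$. On $[\kappa,1-\kappa]$ we have $\omega\asymp w$ and $|\omega'|\lesssim w/\Delta$. Hence on this interval
\[
|\varphi'|\asymp w|P|,\qquad \Delta|\varphi''|\lesssim w\Delta|P'|+w|P| .
\]
Now apply \eqref{eq:dt} with $q=1$ and $v=w$.
\end{proof}

\begin{lemma}\label{lem:betaupper}
We have $N_X(K)\lesssim K^{2+\max\{a,b\}/2}$.
\end{lemma}

\begin{proof}
We choose a small $\delta>0$ and then a much smaller $\epsilon>0$, both independent of $K$. Implied constants depend on neither. Put
\[
c=\epsilon K^{-2-\max\{a,b\}/2},\qquad y_-=(c/\delta)^{4/(4+a)},\qquad 1-y_+=(c/\delta)^{4/(4+b)}.
\]
We check the conditions of Lemma~\ref{lem:criterion} on the left half of the interval; the right half is symmetric. Write $y=y_-$. Since $c\le\epsilon\kappa^{1+a/4}$, we have
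\begin{equation}\label{eq:ysmall}
y/\kappa\le(\epsilon/\delta)^{4/(4+a)} .
\end{equation}
In particular $I\supset[\kappa,1-\kappa]$ and $\|p\|_0\le2\|p\|$. Also $\int_I1/h\asymp1/c$, so the criterion will give the stated bound.

\emph{Condition (i).} On $[y,\frac12]$ we have $h\asymp\delta x(y/x)^{1+a/4}$. Thus $h/L$ and $\int h/L^2$ are $O(\delta)$.

\emph{Condition (ii).} On $[\kappa,\frac12]$ we have $h\lesssim\epsilon\sqrt{\kappa x}\,(\kappa/x)^{1/2+a/4}\lesssim\epsilon\Delta$. By Lemma~\ref{lem:poly}(ii), this range contributes $O(\epsilon\|p\|)$. On $[y,\kappa]$, Lemma~\ref{lem:poly}(i) gives
\[
|\varphi''|\lesssim|p''|w+\frac{|p'|w}x+\frac{|\varphi|}{x^2}\lesssim\left(\frac{(x/\kappa)^{a/2}}{\kappa x}+\frac1{x^2}\right)\|p\| .
\]
Since $h\lesssim\delta x$ and $\int_y^\kappa h/x^2\lesssim\delta$, this range contributes $O(\delta\|p\|)$.

\emph{Condition (iii).} We will take $\zeta_-\in[0,y]$. Then $D=0$ for $x<0$, and $|D|\le F_X(y)\lesssim yf(y)$ on $[0,y]$. Moreover
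\begin{equation}\label{eq:endscale}
y^2f(y)\asymp\delta^{-2}c^2w(y).
\end{equation}
If $a>0$, take $\zeta_-=y$. By Lemma~\ref{lem:poly}(i), both $c^{-2}B_-(p)$ and $\varphi(y)$ are $O(\delta^{-2}(y/\kappa)^{a/2}\|p\|)$. By \eqref{eq:ysmall}, this suffices for small $\epsilon$.

If $a\le0$, the value $\varphi(y)$ need not be small, and we use the extra point. For $t\in[0,1]$ let
\[
\psi(t)=\int_0^{(1+t)/2}(t-x)x^a\dd x+\int_{(1+t)/2}^1(1-x)x^a\dd x .
\]
Since $f(yx)=f(y)x^a(1+O(y))$, placing the extra point at $ty$ gives
\[
\int_0^yD=\EE\big[(\rd(X)-X)\mathbf 1_{X\le y}\big]=y^2f(y)\big(\psi(t)+O(y)\big).
\]
With $m=(1+t)/2$, direct computation shows that
\[
\psi'(t)=m^a\Big(\frac m{a+1}-1+m\Big)\ge m^at,\quad
\psi(0)=\frac{(a+2)^{-1}-2^{-a-1}}{a+1}\le0,\quad
\psi(1)=\frac1{(a+1)(a+2)}\ge\frac12 .
\]
The number $\lambda=c^2w(y)/(12y^2f(y))$ is of order $\delta^2$. So for small $\delta$ we may define the continuous function $\zeta_-(\theta)=y\,\psi^{-1}(\theta\lambda)$ on $[\frac1{12},3]$. Then
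\[
12c^{-2}\int_0^yD=w(y)\big(\theta+O(\delta^{-2}y)\big).
\]
By Lemma~\ref{lem:poly}(i), $w(y)|p(x)-p(y)|\lesssim(y/\kappa)^{1+a/2}\|p\|$ on $[0,y]$. Together with \eqref{eq:endscale}, this gives
\[
\big|12c^{-2}B_-(p)-\theta\varphi(y)\big|\lesssim\delta^{-2}\big(y+(y/\kappa)^{1+a/2}\big)\|p\| .
\]
Again \eqref{eq:ysmall} shows that this suffices for small $\epsilon$.
\end{proof}

\subsection{Lower bound}

We construct a polynomial $p$ for which $\varphi$ decreases across almost all of $(0,1)$. The errors from the cells then share a sign, and only the two ends can balance them.

\begin{lemma}\label{lem:betalower}
We have $N_X(K)\gtrsim K^{2+a/2}$.
\end{lemma}

\begin{proof}
We may assume $K$ is large. Let $\F$ preserve $K$ moments. Delete the points which are not atoms of $\rd(X)$; this leaves $\rd(X)$ unchanged almost surely. Let $n$ be the number of points that remain.

Write the zeros of the Jacobi polynomial in Lemma~\ref{lem:gap} as $\sin^2\vartheta_i$. The angles $\vartheta_i$ divide $[0,\pi/2]$ into intervals of length $O(1/K)$ \cite[Theorem 8.9.1]{szego}. Hence, for any large constant $\Lambda$, there are $y_\pm\in\F$ with $y_-$ and $1-y_+$ in $[\Lambda\kappa,2\Lambda\kappa]$. Furthermore each cell $Q\subset[y_-,y_+]$ satisfies
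\begin{equation}\label{eq:short}
|Q|/L(m)\lesssim(\kappa/L(m))^{1/2}\le\Lambda^{-1/2},
\end{equation}
and is therefore short. If $z_1<0$, then $(z_1+z_2)/2>0$ because $z_1$ is an atom, so $z_1\ge-y_-$. The same argument applies to $z_n$. Thus $D$ vanishes outside $J_\Lambda=[-2\Lambda\kappa,1+2\Lambda\kappa]$.

Put $s=1+a/2$, $r=\lceil2s\rceil+2$ and $k=\lfloor K/(2r)\rfloor$. Let $H$ be the Jackson kernel defined by
\[
H(\sin^2\vartheta)=\left(\frac{\sin k\vartheta}{k\sin\vartheta}\right)^{2r}.
\]
It is a polynomial of degree $r(k-1)$. On $[0,1]$ we have $0\le H(t)\le\min\{1,(k^2t)^{-r}\}$, and $H\gtrsim1$ on $[0,k^{-2}]$. For $\sigma\in\{s,s+\frac14\}$ define
\[
P_\sigma(x)=\frac{\int_0^1t^{\sigma-1}H(xt)\dd t}{\int_0^1t^{\sigma-1}H(t)\dd t},\qquad
E_\sigma(x)=x^\sigma P_\sigma(x)=\frac{\int_0^xt^{\sigma-1}H(t)\dd t}{\int_0^1t^{\sigma-1}H(t)\dd t}.
\]
Here $P_\sigma$ is a polynomial, and the denominator is $\gtrsim\kappa^\sigma$. Since $r\ge\sigma+1$,
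\begin{equation}\label{eq:E}
0\le1-E_\sigma(x)\lesssim\kappa/x,\qquad 0\le xE_\sigma'(x)\lesssim\kappa/x\qquad(\kappa\le x\le1).
\end{equation}
A polynomial of degree at most $K$ which is bounded by $1$ on $[0,1]$ is bounded on $J_\Lambda$ by a constant depending on $\Lambda$. Hence $|P_\sigma|\lesssim_\Lambda\kappa^{-\sigma}$ on $J_\Lambda$.

Now take
\[
p=x(1-x)^r\big(P_s+\kappa^{1/4}P_{s+1/4}\big)\in\mathcal P_K .
\]
On $(0,1)$, $\varphi$ is a fixed positive multiple of $(1-x)^{r+b/2}\Psi$, where $\Psi=E_s+(\kappa/x)^{1/4}E_{s+1/4}$. If $\Lambda$ is large, \eqref{eq:E} gives $\Psi\asymp1$ and $-x\Psi'\asymp(\kappa/x)^{1/4}$ for $x\ge\Lambda\kappa$. Therefore, on $[y_-,y_+]$ and with constants independent of $\Lambda$,
\[
1+\frac{(\kappa/L)^{1/4}}L\ \lesssim\ -\frac{\varphi'}\varphi\ \lesssim\ \frac1L .
\]
In particular $\varphi\asymp\varphi(m)$ on each cell $Q\subset[y_-,y_+]$. By \eqref{eq:short}, the error term in \eqref{eq:cell1} is $O(\Lambda^{-1/4})$ times the absolute value of the main term. Fixing $\Lambda$ large enough, we obtain
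\[
-B_Q(p)\gtrsim w(m)\varphi(m)|Q|^3\qquad\text{for every cell }Q\subset[y_-,y_+].
\]
By \eqref{eq:holder}, applied to the cells meeting $[\frac13,\frac23]$, the sum of the left sides is $\gtrsim n^{-2}$.

It remains to bound the ends. On $J_\Lambda$ we have $|p|\lesssim\kappa^{-s}|x||1-x|^r$. To the left of $y_-$ we have $|D|\le F_X(y_-)\lesssim\kappa^{1+a}$, and everywhere $|D|\le1$. Hence
\[
|B_-(p)|\lesssim\kappa^{3+a-s}=\kappa^{2+a/2},\qquad |B_+(p)|\lesssim\kappa^{1+r-s}\le\kappa^{2+a/2}.
\]
Since $B(p)=0$, we conclude that $n^{-2}\lesssim\kappa^{2+a/2}=K^{-4-a}$.
\end{proof}

Reflection about $\frac12$ gives the same bound with $b$ in place of $a$. Combining the two lemmas, we obtain the following.

\begin{theorem}\label{thm:beta}
Let $X\sim\operatorname{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$. There are constants $C_1,C_2>0$, depending only on $\alpha$ and $\beta$, such that for all $K\ge2$,
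\[
C_1K^{(3+\max\{\alpha,\beta\})/2}\le N_X(K)\le C_2K^{(3+\max\{\alpha,\beta\})/2}.
\]
\end{theorem}

\section{Sharp exponent for the normal distribution}

The quantity $N_X(K)$ is invariant under affine changes of $X$, so we take $X$ standard normal. We use the scale $L=1/(1+|x|)$ and assume throughout that $K$ is large.

Let $\mathit{He}_j$ be the monic orthogonal polynomials for $f$, and let $e_j=\mathit{He}_j\,w/\sqrt{j!}$. We use the following standard facts \cite[Sections 5.5, 6.31, 6.32]{szego}. The $e_j$ are orthonormal in $L^2(\R)$, and
\begin{equation}\label{eq:hermite}
e_j''=\big(\tfrac{x^2}4-j-\tfrac12\big)e_j,\qquad e_j'=\sqrt j\,e_{j-1}-\tfrac x2e_j,\qquad (\mathit{He}_jf)'=-\mathit{He}_{j+1}f .
\end{equation}
For even $j\ge2$ we have $e_j(0)^2\asymp j^{-1/2}$. The largest zero $t_j$ of $\mathit{He}_j$ satisfies $2\sqrt j-O(1)\le t_j<2\sqrt{j+1/2}$, and the spacing of the zeros in any fixed interval is $O(j^{-1/2})$. The first identity in \eqref{eq:hermite} also shows that
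\begin{equation}\label{eq:energy}
\|\varphi'\|_2^2\le(j+\tfrac12)\|\varphi\|_2^2\qquad\text{for }\varphi\in\operatorname{span}\{e_0,\dots,e_j\}.
\end{equation}

\subsection{Upper bound}

\begin{lemma}\label{lem:normalupper}
We have $\log N_X(K)\le K/2+O(\sqrt K)$.
\end{lemma}

\begin{proof}
Put $x_0=2\sqrt K+1$ and $y=x_0+1$. We apply Lemma~\ref{lem:criterion} with $\zeta_\pm=y_\pm=\pm y$ and $c=K^{-2}f(y)^{1/4}$. Then $h\le K^{-2}$ on $I$, and condition (i) holds.

For $j<K$ and $|x|\ge x_0$ we have $x^2/4-j-\frac12\ge\sqrt K$. Also $\sup e_j^2\le2\|e_j'\|_2\lesssim\sqrt K$. The maximum principle gives $|e_j(x)|\lesssim K^{1/4}e^{-K^{1/4}(|x|-x_0)}$ for $|x|\ge x_0$. Hence for $p\in\mathcal P_K$,
\begin{equation}\label{eq:decay}
|\varphi(x)|\lesssim K\|\varphi\|_2\,e^{-K^{1/4}(|x|-x_0)}\qquad(|x|\ge x_0).
\end{equation}
So at least half of $\|\varphi\|_2^2$ comes from $I$, and $\|\varphi\|_2\lesssim K^{1/4}\|p\|$. Since $\varphi'\in\operatorname{span}\{e_0,\dots,e_K\}$, \eqref{eq:energy} gives $\|\varphi''\|_2\le(K+1)\|\varphi\|_2$. Therefore
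\[
\int_Ih|\varphi''|\lesssim K^{-2}K^{1/4}\|\varphi''\|_2\lesssim K^{-1/2}\|p\|,
\]
which gives (ii).

Outside $I$ we have $|D|\le f$, so $|B_\pm(p)|\lesssim w(y)\sup_{|x|\ge y}|\varphi|$. As $c^2=K^{-4}w(y)$, condition (iii) follows from \eqref{eq:decay}. Finally,
\[
\int_I1/h\asymp1/c\asymp K^2e^{y^2/8},\qquad y^2/8=K/2+O(\sqrt K).\qedhere
\]
\end{proof}

\subsection{Lower bound}

Lemma~\ref{lem:gap} forces $\F$ to reach only to about $\sqrt{2K}$. We will show that rounding to nearest forces it to have points near $\pm2\sqrt K$. Cells in the tails need not be short, so we first replace Lemma~\ref{lem:cell} by an inequality valid for cells of any length.

\begin{lemma}\label{lem:sign}
Let $Q$ be any cell, with midpoint $m$. If $\varphi$ is non-decreasing on $Q$ and $m\varphi(m)\ge0$, then $B_Q(p)\ge0$. If in addition $Q\subset[-2,2]$, then $B_Q(p)\gtrsim|Q|^3\min_Q\varphi'$.
\end{lemma}

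\begin{proof}
For $0<t<|Q|/2$, direct computation gives
\[
\frac{D(m+t)}{w(m+t)}+\frac{D(m-t)}{w(m-t)}=2w(m)e^{t^2/4}\int_0^t\sinh\!\big(m(t/2-u)\big)e^{-u^2/2}\dd u .
\]
Pairing $u$ with $t-u$ shows that the right side has the sign of $m$. Hence so does $\int_QD/w$. Now write
\[
B_Q(p)=\varphi(m)\int_Q\frac Dw+\int_Q(\varphi-\varphi(m))\frac Dw .
\]
The first term is non-negative. So is the second integrand, because $D$ has the sign of $x-m$. If $Q\subset[-2,2]$, then $|D|/w\gtrsim|x-m|$, which gives the last claim.
\end{proof}

Let $\ell$ be the least odd integer with $\ell\ge K^{3/4}$. Put $M=\lfloor K/2\rfloor-\ell$ and $x_*=\sqrt2\,t_{M-1}$. Then
\begin{equation}\label{eq:xstar}
2\sqrt K-O(K^{1/4})\le x_*<2\sqrt K .
\end{equation}

\begin{lemma}\label{lem:test}
There is an odd polynomial $p_0$ of degree less than $K-2\ell$ such that $\varphi_0=p_0w$ satisfies $0\le\varphi_0\le K$ on $[0,\infty)$ and $\varphi_0'\ge K^{-3}$ on $[-x_*,x_*]$.
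\end{lemma}

\begin{proof}
For $j\in\{M-1,M\}$ let
\[
\Gamma_j(t)=\int_0^t\frac{e_j(u)^2}{t_j^2-u^2}\dd u .
\]
The integrand is $f$ times an even polynomial of degree $2j-2$, and its integral over $\R$ is zero by orthogonality. By the last identity in \eqref{eq:hermite}, $\Gamma_j$ is $f$ times an odd polynomial of degree $2j-3$. It increases on $[0,t_j]$ and then decreases to zero. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, $e_j(u)^2\le(t_j-u)(j+\frac12)$ for $u\le t_j$. Hence $0\le\Gamma_j\le j+\frac12$ on $[0,\infty)$.

Set
\[
\varphi_0(x)=\Gamma_M(x/\sqrt2)+\Gamma_{M-1}(x/\sqrt2).
\]
Since $f(x/\sqrt2)$ is proportional to $w(x)$, this has the required form, and $0\le\varphi_0\le2M\le K$ on $[0,\infty)$.

For the derivative, let $q(t)=M+\frac12-t^2/4$, so that $q\ge1$ for $|t|\le t_{M-1}$. Sonin's function $S=e_M^2+(e_M')^2/q$ has derivative $-(e_M')^2q'/q^2$. Thus $S(t)\ge S(0)\gtrsim M^{-1/2}$ in this range, where for odd $M$ we use $e_M'(0)=\sqrt M\,e_{M-1}(0)$. On the other hand, \eqref{eq:hermite} gives $S\lesssim M(e_M^2+e_{M-1}^2)$ there. Hence $\Gamma_M'+\Gamma_{M-1}'\gtrsim M^{-5/2}$ for $|t|\le t_{M-1}$, which proves the claim.
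\end{proof}

\begin{lemma}\label{lem:normallower}
We have $\log N_X(K)\ge K/2-O(K^{3/4})$.
\end{lemma}

\begin{proof}
Let $\F$ have $n$ points and preserve $K$ moments. By Lemma~\ref{lem:gap}, it meets both $[1,2]$ and $[-2,-1]$. Let $y_-$ and $y_+$ be its smallest and largest points in $[-x_*,x_*]$. After a reflection we may assume that $y:=y_+\le|y_-|$.

For $x\ge1$ we have $D\ge F_X-1\ge-f$, and for $x\le-1$ we have $D\le F_X\le f$. Thus, for any polynomial $p$,
\begin{equation}\label{eq:tail}
p(x)D(x)\ge-|\varphi(x)|\,w(x)\qquad\text{if }|x|\ge1\text{ and }xp(x)\ge0 .
\end{equation}

\emph{Step 1: $n$ is large if $y$ is large.} Test with $p_0$. By Lemmas~\ref{lem:sign} and~\ref{lem:test} and by \eqref{eq:holder}, the cells in $[y_-,y_+]$ contribute $\gtrsim K^{-3}n^{-2}$ to $B(p_0)$. By \eqref{eq:tail}, the rest of the line contributes at least $-O(Kw(y))$. Since $B(p_0)=0$,
\begin{equation}\label{eq:step1}
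n\gtrsim K^{-2}w(y)^{-1/2}\asymp K^{-2}e^{y^2/8}.
\end{equation}

\emph{Step 2: $y$ is large.} Put $d=K^{1/4}$. We claim that $y\ge x_*-2d$. Suppose not. Then the next point of $\F$ after $y$, if there is one, exceeds $y+2d$. Hence
\[
D(x)\le F_X(x)-F_X(y+d)<0\qquad\text{on }G:=(y,y+d).
\]
Define the polynomial
\[
\tau(x)=T_\ell\!\left(1+\frac{(x-y)(y+d-x)}{16K}\right)-1 .
\]
Since $\ell$ is odd, $\tau\ge0$ on $G$ and $\tau\le0$ outside $G$. If $x\notin G$ and $|x|\le3\sqrt K$, the argument of $T_\ell$ lies in $[-1,1]$, so $|\tau|\le2$ and $|\tau'|\le\ell^2\le K^2$. If $|x|>3\sqrt K$, the argument has modulus at most $x^2/(2K)$, so $|\tau|\le2(x^2/K)^\ell\le2e^{x^2/8}$.

Now test with $p=p_0(1-K^{-7}\tau)\in\mathcal P_K$. On $[y_-,y_+]$,
\[
\varphi'=\varphi_0'(1-K^{-7}\tau)-K^{-7}\varphi_0\tau'\ge K^{-3}-K^{-4}>0 .
\]
As $\varphi(0)=0$, Lemma~\ref{lem:sign} shows that the cells in this interval contribute a non-negative amount to $B(p)$. Outside $G$ we have $xp(x)\ge0$. By \eqref{eq:tail}, the complement of $[y_-,y_+]\cup G$ therefore contributes at least
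\[
-O\!\left(Kw(y)+K\int_{3\sqrt K}^\infty e^{-x^2/8}\dd x\right)=-O(Kw(y)),
\]
where we used $w(y)\gtrsim e^{-K}$.

On $G$ we have $pD=p_0D+K^{-7}\tau p_0|D|$. By \eqref{eq:tail}, the first term integrates to at least $-O(Kw(y))$. The second term is non-negative. On the subinterval $[y+K^{-1/2},y+2K^{-1/2}]$, the bounds $1\le y<2\sqrt K$ give
\[
|D|\gtrsim K^{-1/2}f(y),\qquad p_0\ge K^{-3}/w(y),\qquad
\tau\ge T_\ell\big(1+K^{-5/4}/32\big)-1\ge\exp(c_0K^{1/8}),
\]
with an absolute constant $c_0>0$. The last bound uses $T_\ell(1+t)\ge\frac12(1+\sqrt{2t})^\ell$. Altogether, for some constants $c_1,C>0$,
\[
B(p)\ge\big(c_1K^{-11}\exp(c_0K^{1/8})-CK\big)\,w(y)>0 .
\]
This contradicts $B(p)=0$ and proves the claim.

By \eqref{eq:xstar} we now have $y\ge2\sqrt K-O(K^{1/4})$, and \eqref{eq:step1} completes the proof.
\end{proof}

Combining Lemmas~\ref{lem:normalupper} and~\ref{lem:normallower}, we obtain the following.

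\begin{theorem}\label{thm:normal}
Let $X$ be normal with positive variance. There is an absolute constant $C$ such that, for all $K\ge1$,
\[
\exp\!\big(K/2-CK^{3/4}\big)\le N_X(K)\le\exp\!\big(K/2+C\sqrt K\big).
\]
Consequently, the largest number of moments of $X$ preserved by a set of at most $n$ points is $(2+o(1))\log n$ as $n\to\infty$.
\end{theorem}

\section{Example}

If $X$ is symmetric about zero with variance $\sigma^2$, then $\{-\sigma,\sigma\}$ preserves three moments. This set is also the two-point Gaussian rule, so for $K=3$ rounding to nearest costs nothing extra. For large $K$ the situation changes.

Table~\ref{tab} compares Theorem~\ref{thm:beta} with Gaussian quadrature and with the equal-weight orders of \cite{gilboa}. It includes the semicircle and $\operatorname{Beta}(5,10)$ distributions, which are the two examples in the arXiv version of \cite{chen}. Rounding to nearest needs asymptotically fewer points than equal weighting exactly when the density vanishes at an endpoint. It needs more exactly when the density is unbounded at both endpoints.

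\begin{table}[ht]\centering
\begin{tabular}{lcccc}
\toprule
distribution & $(\alpha,\beta)$ & free weights & round to nearest & equal weights\\
\midrule
arcsine & $(1/2,1/2)$ & $K$ & $K^{7/4}$ & $K$\\
uniform & $(1,1)$ & $K$ & $K^{2}$ & $K^{2}$\\
semicircle & $(3/2,3/2)$ & $K$ & $K^{9/4}$ & $K^{3}$\\
$\operatorname{Beta}(5,10)$ & $(5,10)$ & $K$ & $K^{13/2}$ & $K^{20}$\\
\bottomrule
\end{tabular}
\caption{Order of the least number of points needed to match $K$ moments.}\label{tab}
\end{table}

\section{Conclusions}

For the distributions considered here, a suitably spaced set makes any prescribed number of moment corrections unnecessary. This adds to the comparison of rounding schemes in \cite{chen}. Stochastic rounding preserves the mean of every distribution but always increases the variance, whereas rounding to nearest can be exact to any fixed order once the set is adapted to the distribution.

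We have determined the number of points this requires up to constant factors for Beta distributions, and to leading order in the exponent for the normal distribution. The existence proof gives no efficient algorithm. We also do not know whether $N_X(K)$ is finite for every density with finite moments of all orders.

\end{document}
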